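# Finsler Geometry, Tied Weights, and John's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Finslerian graph neural networks of Roddenberry and Baraniuk learn an asymmetric norm on $\mathbb R^D$ through a layer $W^\top\sigma(W\xi)$ with tied weights. We determine how well this layer can approximate a norm whose values at opposite vectors differ by a factor of at most $\rho$. In the plane, the worst-case distortion is exactly $\sqrt2$ for every $\rho$. For $D\ge3$ and width $E$, it has order $\rho^{(D-2)/(D+2)}+\rho E^{-2/(D-2)}$, with absolute constants once $\rho$ and $E$ are exponential in $D$. The first term persists at every width and for every monotone activation. It is caused by the tying: if the output weights may change sign, a Finslerian layer with distortion at most $4\sqrt D$ always exists.

## 1 Introduction

Diffusion on a Finsler manifold is governed by a norm that need be neither elliptical nor symmetric. Roddenberry and Baraniuk (2026) discretize this diffusion on point clouds and learn the norm with one hidden layer, $\hat J(\xi)=V^\top\sigma(W\xi)$. They show that tying the weights, $V=W$, makes the layer come from an (almost) Minkowski norm. In a planar experiment, the tied layer recovers a Randers metric.

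Their result says that every tied layer is a geometry. It leaves open how close every geometry is to a tied layer. For linear activations the learned norms are Euclidean, and John's theorem applies: a symmetric norm is within a factor $\sqrt D$ of a Euclidean one. A norm with asymmetry $\rho$ costs a Euclidean model a factor of at least $\rho$. We find how much of this cost the nonlinearity removes. Specifically, we

1. Prove matching upper and lower bounds on the distortion of tied layers in each dimension $D\ge3$, jointly in the asymmetry and the width (Theorem 2)
2. Show that in the plane, tied layers achieve John's constant $\sqrt2$ for all asymmetric norms (Theorem 3)
3. Show that no monotone activation avoids the lower bound (Proposition 4), whereas signed output weights remove the dependence on asymmetry (Theorem 5)
4. Compute the optimal distortion for the two norms in the experiments of Roddenberry and Baraniuk (Section 4).

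**Related Work.** Tied layers with monotone activations are gradients of sums of convex ridge functions. Such sums are not dense among convex functions (Haubner et al., 2022; Chaudhari et al., 2025), while layers built on log-sum-exp are universal (Chaudhari et al., 2025; Martinet, 2026). Gagneux et al. (2025) show that sign constraints can exclude convex functions that a ReLU architecture would otherwise express. These obstructions are qualitative. In Finslerian data analysis, Debaussart-Joniec et al. (2026) approximate a general metric by a Randers metric with matching moments.

The norms of tied ReLU layers are the support functions of asymmetric $L_2$ zonotopes, which have been studied for their volume inequalities (Weberndorfer, 2013; Fradelizi et al., 2026). The effect of asymmetry on approximation has been studied for ellipsoids (Brandenberg and König, 2013) and for polytopes (Barvinok, 2014; Huang and Rudelson, 2026). Closest to our upper bound, Barvinok approximates a body of asymmetry $\rho$ within a constant factor using roughly $\rho^{D/2}$ vertices. We need the exponent $(D-2)/2$, which we derive from a theorem of Naszódi et al. (2020). For tied layers, we know of no earlier bounds beyond $\sqrt D$ from below and $\rho\sqrt D$ from above, both of which follow from the classical theory of ellipsoids.

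## 2 Network Norms

By a *norm* we mean a convex, positively homogeneous function $h:\mathbb R^D\to\mathbb R$ that is positive away from zero. It plays the role of the co-Finsler metric $F^*$. It is the support function of the convex body
$$K=\{w:\langle w,\xi\rangle\le h(\xi)\text{ for all }\xi\}.$$
Its *reversibility* is $\rho(h)=\max_{\xi\ne0}h(-\xi)/h(\xi)$. We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$. The letters $c,C$ denote positive absolute constants, whose values may change.

For $W\in\mathbb R^{E\times D}$ with rows $w_i$, the tied ReLU layer is
$$\hat J(\xi)=W^\top(W\xi)_+=\nabla\tfrac12g_W(\xi)^2,\qquad g_W(\xi)^2=\sum_{i=1}^E\langle w_i,\xi\rangle_+^2 .$$
The *distortion* between $h$ and $g$ is the least $\lambda$ such that $tg\le h\le\lambda tg$ for some $t>0$. Let $\lambda_E(h)$ be the infimum of the distortion between $h$ and $g_W$ over $W\in\mathbb R^{E\times D}$, and let $\lambda_\infty=\inf_E\lambda_E$. We study
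$$\Lambda(D,\rho,E)=\sup\{\lambda_E(h):\rho(h)\le\rho\}.$$
The supremum is unchanged if only smooth, strongly convex norms are allowed (Appendix A).

Distortion has an exact meaning for diffusion. Let $\mathcal E_h[f]=\frac12\int h(\nabla f)^2\,d\mu$ be the Finsler energy on a manifold $\mathcal M$, where $\nabla f$ is regarded as a vector in $\mathbb R^D$.

**Proposition 1.** *Let $D\ge2$, let $\mathcal M$ be a smooth closed hypersurface in $\mathbb R^D$ or the flat torus $\mathbb R^D/\mathbb Z^D$, and let $\mu$ have a positive continuous density. For norms $g,h$, we have $\mathcal E_g[f]\le\mathcal E_h[f]$ for all smooth $f$ if and only if $g\le h$.*

The proof is in Appendix A. The heat flow of $\mathcal E_h$ satisfies $\frac{d}{dt}\|f\|_{L^2(\mu)}^2=-4\mathcal E_h[f]$. The squared distortion is therefore the best factor within which a learned Laplacian can match all of the true dissipation rates.

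Two simple bounds set the scale. First, every Euclidean norm has the form $g_W$ with $E=2D$. John's theorem (John, 1948), applied to $\max\{h(\xi),h(-\xi)\}$, gives
$$\Lambda(D,\rho,E)\le\rho\sqrt D\qquad(E\ge2D).\tag{1}$$
Second, if any layer $V^\top(W\xi)_+$ equals $\nabla\frac12g^2$ for a norm $g$, then Euler's identity gives
$$g(\xi)^2+g(-\xi)^2=\langle V\xi,W\xi\rangle.\tag{2}$$
When $h$ is symmetric, averaging $g^2\le h^2\le\lambda^2g^2$ over $\pm\xi$ thus produces a Euclidean norm that approximates $h$ equally well. The optimal Euclidean distortion of the $\ell_p$-norm is $D^{|1/2-1/p|}$, so $\Lambda(D,1,\infty)=\sqrt D$.

Asymmetric norms present a different obstruction.

**Example 1.** Let $D\ge3$, write $\xi=(s,y)\in\mathbb R\times\mathbb R^{D-1}$, and put
$$h(s,y)=\max\{|y|-s,\ (|y|+|s|)/\rho\}.$$
This norm has reversibility at most $\rho$ and is small on a round cone. Suppose $g_W\le h\le\lambda g_W$, and write the rows of $W$ as $(-b_i,u_i)$. Evaluating at $(0,\pm\mathbf e_j)$ gives $\sum_i|u_i|^2\le2D$.

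Let $\theta$ be uniform on $\mathbb S^{D-2}$. For $t\ge0$, the function $\phi(t)=\mathbb E(\theta_1-t)_+^2$ is comparable to $(1-t)_+^{(D+2)/2}$, with constants depending on $D$. Hence, for $0<\delta\le1$,
$$\phi((1-\delta)t)\le C_D\big(\phi(t)+\delta^{(D+2)/2}\big).$$
Apply this with $t=b_i/|u_i|$ to the rows with $b_i>0$ and $u_i\neq 0$. The contributions of the other rows are nondecreasing in $s\ge0$. Summing over rows gives
$$\frac{\delta^2}{\lambda^2}\le\mathbb E\,g_W(1-\delta,\theta)^2\le C_D\big(\mathbb E\,g_W(1,\theta)^2+2D\delta^{(D+2)/2}\big)\le C_D\Big(\frac4{\rho^2}+2D\delta^{(D+2)/2}\Big).$$
Taking $\delta=\rho^{-4/(D+2)}$ yields $\lambda\ge c_D\,\rho^{(D-2)/(D+2)}$, whatever the width.

### 2.1 The Optimal Distortion

Our main result shows that the exponent in Example 1 is optimal, and also accounts for width and dimension.

**Theorem 2.** *Let $D\ge3$, $\rho\ge1$ and $2D\le E\le\infty$, and put*
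$$\Psi=\rho^{\frac{D-2}{D+2}}+\rho\,E^{-\frac2{D-2}}.$$
*Then*
$$c\,\sqrt{1+\frac D{\log(\rho D)}}\;\Psi\ \le\ \Lambda(D,\rho,E)\ \le\ C\sqrt D\;\Psi .$$
*If $\min(\rho,E)\ge C^D$, then $c\Psi\le\Lambda(D,\rho,E)\le C\Psi$.*

The lower bound is proved in Appendix B and the upper bounds in Appendix C. For closed surfaces in $\mathbb R^3$, the optimal distortion has order $\rho^{1/5}+\rho/E^2$. It stops improving once the width reaches order $\rho^{2/5}$. In high dimension, with $\rho\le e^{D}$, tied layers of any width improve on the Euclidean bound (1) by a factor of at most $C\sqrt{\log(\rho D)}$.

In the plane, asymmetry does not increase the worst case at all.

**Theorem 3.** *For every $\rho\ge1$, $\ \Lambda(2,\rho,\infty)=\sqrt2$.*

The proof is in Appendix D.

## 3 Modifying the Layer

We now ask which feature of the layer is responsible for the growth in $\rho$.

### 3.1 Other Activations

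Leaky ReLU layers with small negative slope approximate ReLU layers, so our upper bounds also hold when $\sigma'>0$ is required. The lower bounds extend much further. Each neuron may have its own activation, which may include a bias.

**Proposition 4.** *Let $\hat J(\xi)=b+\sum_{i=1}^E\sigma_i(\langle w_i,\xi\rangle)w_i$, with each $\sigma_i$ continuous and nondecreasing. Write $\hat J=\nabla\frac12G$ with $G(0)=0$. If $G\le h^2\le\lambda^2G$ on a neighborhood of zero, then $\lambda\ge\lambda_{2E}(h)$.*

The proof is in Appendix A. Doubling $E$ changes $\Psi$ by a factor of at most $4$, so the lower bound of Theorem 2 holds for all these layers.

### 3.2 Signed Layers

A *signed layer* is $V^\top(W\xi)_+$ with $V=\operatorname{diag}(\pm1)W$. It equals $\nabla\frac12G$ for $G(\xi)=\sum_i\pm\langle w_i,\xi\rangle_+^2$. We call it *Finslerian* if $G$ is strongly convex. Then $\sqrt G$ is a norm that is smooth off finitely many hyperplanes, which is the conclusion that tying was introduced to guarantee.

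**Theorem 5.** *For every $D\ge2$ and every norm $h$ on $\mathbb R^D$, there is a Finslerian signed layer of finite width whose norm has distortion at most $4\sqrt D$ from $h$.*

The proof is in Appendix E. By (2), no choice of $V$ achieves less than $\sqrt D$ for the $\ell_\infty$-norm. Theorem 5 is thus optimal up to the factor $4$.

## 4 Two Test Geometries

Roddenberry and Baraniuk test their discretization with the $\ell_3$-norm on a torus in $\mathbb R^3$, and they test learning with a Randers norm. The network treats these two norms very differently.

### 4.1 The $\ell_3$-Norm

By (2), $\lambda_\infty(\|\cdot\|_3)=3^{1/6}$ in $\mathbb R^3$. By Proposition 1, no tied layer reproduces this energy on the torus within a factor smaller than $3^{1/3}\approx1.44$. A linear activation already attains this factor.

### 4.2 Randers Norms

Let $h(\xi)=|\xi|+\beta\langle v,\xi\rangle$ with $|v|=1$ and $0\le\beta<1$. Let $Z$ be a standard Gaussian vector and $\gamma=\mathbb E|Z_1|$, so that $\mathbb E|Z_1|^3=2\gamma$. Splitting into even and odd parts gives
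$$4\,\mathbb E\big[\langle v,Z\rangle_+\langle Z,\xi\rangle_+^2\big]=\gamma\big(|\xi|^2+\langle v,\xi\rangle^2\big)+2\gamma|\xi|\langle v,\xi\rangle=\gamma\big(|\xi|+\langle v,\xi\rangle\big)^2 .$$
Moreover,
$$h(\xi)^2=\beta\big(|\xi|+\langle v,\xi\rangle\big)^2+(1-\beta)\big(|\xi|^2-\beta\langle v,\xi\rangle^2\big).$$
The first term is a positive mixture of squared ReLUs, and the second is a positive definite quadratic form. Discretizing the mixture shows that $\lambda_\infty(h)=1$. Randers norms can therefore be approximated arbitrarily well, in every dimension and for every drift.

## 5 Conclusion

Tied layers remove the worst-case cost of asymmetry entirely in the plane. In dimension $D\ge3$ they reduce it from $\rho$ to $\rho^{(D-2)/(D+2)}$ and no further. Experiments with planar or Randers metrics cannot reveal this growth, and signed layers avoid it.

Some questions remain open. When $\rho$ or $E$ is subexponential in $D$, the bounds in Theorem 2 can differ by a factor of order $\min\{D,\log(\rho D)\}^{1/2}$. Theorems 3 and 5 give no bound on the width, and we do not address how to keep a signed layer convex during training. For time-dependent weights, our lower bounds apply to the operator at each time, and we make no claim about the resulting flow map.

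## References

- N. Alon and J. Spencer. *The Probabilistic Method*, 4th ed. Wiley, 2016.
- A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.
- H. Bauschke, R. Goebel, Y. Lucet, and X. Wang. The proximal average: basic theory. *SIAM J. Optim.* 19, 2008.
- R. Brandenberg and S. König. Sharpening geometric inequalities using computable symmetry measures. arXiv:1310.4368, 2013.
- S. Chaudhari, S. Pranav, and J. Moura. Gradient networks. *IEEE Trans. Signal Process.* 73, 2025.
- G. Debaussart-Joniec, T. Blanchard, and A. Kalogeratos. A Finslerian approach for embedding directed data. arXiv:2609.37649, 2026.
- M. Fradelizi, A. Manui, M. Meyer, and C. S. Ndiaye. $L_p$-Rogers–Shephard type inequalities for $L_p$-zonoids and symmetric bodies. arXiv:2607.03582, 2026.
- A. Gagneux, M. Massias, E. Soubies, and R. Gribonval. Convexity in ReLU neural networks: beyond ICNNs? arXiv:2501.03017, 2025.
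- H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge University Press, 1996.
- J. Haubner, O. Hellan, M. Zeinhofer, and M. Kuchta. Learning mesh motion techniques with application to fluid-structure interaction. arXiv:2206.02217, 2022.
- H. Huang and M. Rudelson. Hardness of approximation of centered convex bodies by polytopes. arXiv:2602.23034, 2026.
- F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.
- E. Martinet. Parametrizing convex sets using sublinear neural networks. arXiv:2605.03520, 2026.
- M. Naszódi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. *Amer. J. Math.* 142, 2020.
- T. M. Roddenberry and R. G. Baraniuk. Finsler geometry, graph neural networks, and you. arXiv:2606.17185, 2026.
- S. Stein. The symmetry function in a convex body. *Pacific J. Math.* 6, 1956.
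- M. Weberndorfer. Shadow systems of asymmetric $L_p$ zonotopes. *Adv. Math.* 240, 2013.

## Appendix A. Norms and Energies

Given a norm $h$, average $h^2$ over rotations against a smooth density concentrated near the identity, and add $\epsilon|\xi|^2$. The result is the square of a smooth, strongly convex Minkowski norm. Its reversibility is at most $\rho(h)$, and its distortion from $h$ can be made arbitrarily close to $1$. Restricting to Minkowski norms therefore leaves $\Lambda$ unchanged.

### A.1 Proof of Proposition 1

One direction is immediate. For the other, let $q=h^2-g^2$, and assume $\int q(\nabla f)\,d\mu\ge0$ for all smooth $f$.

Fix $\xi\ne0$. It is tangent to $\mathcal M$ at some point $x_0$: on a hypersurface, take a maximizer of $\langle\nu,x\rangle$ for a nonzero $\nu\perp\xi$. Near $x_0$, the function $\langle\xi,x\rangle$ is a local coordinate, whose gradient is the tangential projection $P_x\xi$. Take a smooth cutoff $\chi\ge0$ supported there and a smooth $1$-periodic function $\psi$, and set
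$$f_k(x)=k^{-1}\chi(x)\,\psi(k\langle\xi,x\rangle).$$
Then $\nabla f_k=\chi\,\psi'(k\langle\xi,x\rangle)P_x\xi+O(1/k)$. Periodic averaging as $k\to\infty$ gives
$$\int\chi^2\big(A_+q(P_x\xi)+A_-q(-P_x\xi)\big)\,d\mu\ge0,\qquad A_\pm=\int_0^1(\pm\psi')_+^2 .$$
Concentrating $\chi$ at $x_0$ yields $A_+q(\xi)+A_-q(-\xi)\ge0$. If $\psi$ rises steeply and falls slowly, then $A_-/A_+$ is arbitrarily small. Hence $q(\xi)\ge0$. ∎

### A.2 Proof of Proposition 4

Discard zero rows. Since $G$ has a local minimum at zero, $\hat J(0)=0$. Therefore
$$G(\xi)=\sum_i\Phi_i(\langle w_i,\xi\rangle),\qquad\Phi_i(t)=2\int_0^t(\sigma_i(s)-\sigma_i(0))\,ds\ge0 .$$
Because $G\le h^2$ near zero, $\Phi_i(t)/t^2$ is bounded for $t\neq0$ in any bounded interval.

For a function $\Phi$ on $\mathbb R$ or $\mathbb R^D$, define the average over scales
$$A_T\Phi(x)=\frac1{\log T}\int_{1/T}^1\frac{\Phi(sx)}{s^2}\,\frac{ds}s .$$
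For fixed $t>0$, a change of variables gives $A_T\Phi_i(\pm t)=t^2A_T\Phi_i(\pm1)+O(1/\log T)$. Choose a sequence $T\to\infty$ along which every $A_T\Phi_i(\pm1)$ converges, say to $a_i^\pm\ge0$. Then $A_TG$ converges pointwise to
$$g(\xi)^2=\sum_i\big(a_i^+\langle w_i,\xi\rangle_+^2+a_i^-\langle-w_i,\xi\rangle_+^2\big),$$
which comes from a tied ReLU layer of width $2E$. For fixed $\xi$, the hypothesis holds at $s\xi$ for all small $s$, and the other scales have vanishing weight. Thus $g\le h\le\lambda g$. ∎

## Appendix B. Proof of the Lower Bound in Theorem 2

In this appendix and the next, put $n=D-2\ge1$ and $L=\min\{E,\rho^{2n/(n+4)}\}\ge1$. Then
$$\Psi/2\le\rho L^{-2/n}\le\Psi,\qquad\sqrt L\le\rho L^{-2/n},\tag{3}$$
with equality in the last inequality when $L<E$.

We replace the round cone of Example 1 by a polyhedral cone, so that points where the norm is large are interleaved with points where it is small. A neuron then either responds to both kinds of point or responds to very few points.

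### B.1 A Balanced Coloring

Let $B(z,t)$ be the closed ball of Euclidean radius $t$ about $z$ in $\mathbb S^n\subset\mathbb R^{D-1}$. For $t\le2$, its normalized measure lies between $(ct)^n$ and $(Ct)^n$. For $0<r\le1$, let $X$ be a maximal $r$-separated subset of $\mathbb S^n$, and let $N=|X|$. Volume comparison gives an absolute constant $A\ge1$ such that
$$|X\cap B(z,t)|\le(At/r)^n\quad(t\ge r),\qquad|X\cap B(z,t)|\ge\big(t/(Ar)\big)^n\quad(2r\le t\le2).\tag{4}$$

A *cap* is a nonempty set of the form $X\cap B(z,t)$ with $t\le2$. Equivalently, it is a nonempty intersection of $X$ with a half-space. By the Sauer–Shelah lemma, half-spaces of $\mathbb R^{D-1}$ cut at most $(p+1)^D$ subsets from any $p$ points.

**Lemma 6.** *There are $k_0\le CD^2$ and a partition $X=X_+\sqcup X_-$ such that every cap $Y$ with $|Y|\ge k_0$ has at least $|Y|/4$ points in each part.*

*Proof.* Let $Y=X\cap B(z,t)$ be a cap of size $k$ containing $x$. By (4), $t\le2Ark^{1/n}$. Thus $Y\subset B(x,4Ark^{1/n})$, and this ball contains at most $(4A^2)^nk$ points of $X$. The number of caps of size $k$ containing $x$ is therefore at most
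$$\big(1+(4A^2)^nk\big)^D\le e^{k/32}\qquad(k\ge k_0),$$
where $k_0=CD^2$ with $C$ sufficiently large.

Color the points independently and uniformly, and consider only caps of size at least $k_0$. By Hoeffding's inequality, a cap of size $k$ is unbalanced with probability at most $2e^{-k/8}$. Put $p_Y=e^{-|Y|/16}$. For each $x$,
$$\sum_{Y\ni x}p_Y\le\sum_{k\ge k_0}e^{-k/32}\le\frac1{64}.$$
Since $1-p\ge e^{-2p}$ for $0\le p\le1/2$, a cap $Y$ of size $k$ satisfies
$$p_Y\prod_{Y'\cap Y\ne\emptyset}(1-p_{Y'})\ge e^{-k/16}e^{-k/32}\ge2e^{-k/8}\ge\mathbb P\{Y\text{ is unbalanced}\}.$$
This is the hypothesis of the general Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1). With positive probability, none of these caps is unbalanced. ∎

Fix an absolute constant $R\ge2$ with $(R/A)^n\ge k_0$ for all $D\ge3$, and assume $r\le2/R$. By (4), every ball of radius $Rr$ contains at least $k_0$ points of $X$. In particular, $N\ge k_0$ and $|X_+|\ge N/4$.

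### B.2 The Norm

Put $\delta=r^2/2$, so that $\langle x,x'\rangle\le1-\delta$ for distinct $x,x'\in X$. Define
$$h(s,y)=\max\Big\{\max_{x\in X_+}\langle x,y\rangle-s,\ \frac{|y|+|s|}\rho\Big\}.$$
Since $(|y|+|s|)/\rho\le h\le|y|+|s|$, this is a norm of reversibility at most $\rho$. The covectors $\xi_x=(1-\delta,x)$ satisfy
$$h(\xi_x)\ge\delta\quad(x\in X_+),\qquad h(\xi_x)\le2/\rho\quad(x\in X_-).\tag{5}$$

Suppose that $g_W\le h\le\lambda g_W$, where $W$ has at most $E$ rows $w_i=(b_i,u_i)$. Evaluating at $(0,\pm\mathbf e_j)$ gives $\sum_i|u_i|^2\le2D$. Write $u_i=|u_i|z_i$ with $z_i\in\mathbb S^n$. Then
$$a_i(x):=\langle w_i,\xi_x\rangle=M_i-\tfrac12|u_i|\,|x-z_i|^2,\qquad M_i=(1-\delta)b_i+|u_i| .$$
Rows with $M_i\le0$ contribute nothing at any $\xi_x$. Call a remaining row *broad* if $M_i\ge R^2r^2|u_i|$, and *narrow* otherwise.

### B.3 Broad and Narrow Rows

For a broad row, $a_i\ge M_i/2$ on $B(z_i,Rr)$. For $0<t\le M_i$, the cap $\{a_i\ge t/2\}$ therefore has at least $k_0$ points. Lemma 6 gives
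$$|\{x\in X:a_i(x)\ge t\}|\le4\,|\{x\in X_-:a_i(x)\ge t/2\}|,$$
and this holds trivially for $t>M_i$. Integrate against $2t\,dt$, sum over the broad rows, and use (5):
$$\sum_{x\in X}\ \sum_{i\text{ broad}}a_i(x)_+^2\le16\sum_{x\in X_-}g_W(\xi_x)^2\le\frac{64N}{\rho^2}.\tag{6}$$

A narrow row is positive only inside $B(z_i,2Rr)$, hence at no more than $k_1=(2AR)^n$ points of $X$. Consequently,
$$\sum_{x\in X}\ \sum_{i\text{ narrow}}a_i(x)_+^2\le k_1R^4r^4\sum_i|u_i|^2\le8DR^4k_1\delta^2 .$$
Let $X_0$ be the set of $x\in X$ at which the narrow rows contribute more than $\delta^2/(2\lambda^2)$ in total. Counting supports gives $|X_0|\le Ek_1$, and Markov's inequality gives $|X_0|\le16DR^4k_1\lambda^2$. Hence, for an absolute constant $C_0$,
$$|X_0|\le C_0^n\min(E,\lambda^2).$$

Now choose $r=c_0L^{-1/n}$, with the absolute constant $c_0$ so small that $r\le2/R$ and
$$N\ge\big(2/(Ar)\big)^n\ge8C_0^nL .$$
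If $\min(E,\lambda^2)>L$, then (3) gives $\lambda>\sqrt L\ge\Psi/2$. Otherwise $|X_0|\le N/8$. By (5), the broad rows then contribute at least $\delta^2/(2\lambda^2)$ at each of the at least $N/8$ points of $X_+\setminus X_0$. Comparison with (6) yields
$$\lambda\ge\frac{\rho\delta}{32}=\frac{c_0^2}{64}\,\rho L^{-2/n}.$$
In both cases $\lambda\ge c\Psi$, so $\Lambda(D,\rho,E)\ge c\Psi$.

### B.4 The Dimensional Factor

For the remaining factor we use a different point set. Put
$$N=\lceil\rho^2D^4\rceil,\qquad\tau=3\sqrt{\frac{\log N}{D-1}}\le C\sqrt{\frac{\log(\rho D)}D}.$$
If $\tau>1/2$, then $D/\log(\rho D)\le C$, and Section B.3 suffices. Assume $\tau\le1/2$, so that $1\le\log N\le D/36$.

Independent uniform points of $\mathbb S^n$ satisfy $\mathbb P\{|\langle x,x'\rangle|>\tau\}\le2e^{-(D-1)\tau^2/2}$. By a union bound, there is a set $X$ of $N$ unit vectors whose pairwise inner products lie in $[-\tau,\tau]$. Since $2(N+1)^De^{-D^2/8}<1$, a second union bound gives a partition as in Lemma 6 with $k_0=D^2$. Thus $|X_+|\ge N/4$, and every cap satisfies
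$$|Y|\le4|Y\cap X_-|+D^2.\tag{7}$$

Let $h_0(s,y)=\max_{x\in X_+}\langle x,y\rangle-s$, and define
$$h(\xi)=\max\{h_0(\xi),\ h_0(-\xi)/\rho,\ \tau|\xi|/\rho\}.$$
This is a norm of reversibility at most $\rho$, and $h(\xi)\le\sqrt2|\xi|$. At $\xi_x=(\tau,x)$, we have $h\ge1/2$ for $x\in X_+$ and $h\le2\tau/\rho$ for $x\in X_-$.

Suppose $g_W\le h\le\lambda g_W$. Evaluating at $\pm\mathbf e_j$ gives $\sum_i|w_i|^2\le4D$, and $\langle w_i,\xi_x\rangle^2\le2|w_i|^2$. Integrating (7) over the level sets of each row and summing gives
$$\frac N{16\lambda^2}\le\sum_{x\in X}g_W(\xi_x)^2\le4\sum_{x\in X_-}g_W(\xi_x)^2+8D^3\le\frac{17N\tau^2}{\rho^2}.$$
The last step uses $N\ge\rho^2D^4$ and $\tau^2\ge9/D$. Hence
$$\lambda\ge\frac{\rho}{17\tau}\ge c\rho\sqrt{\frac D{\log(\rho D)}}.$$
Since $\Psi\le2\rho$, this and Section B.3 prove the lower bound. ∎

## Appendix C. Proof of the Upper Bounds in Theorem 2

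We use the following theorem of Naszódi et al. (2020). *If $Q\subset\mathbb R^d$ is a convex body with centroid at the origin and $0<\epsilon<1/2$, then there is a polytope $P$ with at most $C^d\epsilon^{-(d-1)/2}$ vertices such that $(1-\epsilon)Q\subset P\subset Q$.*

We can afford to lose a constant factor in the radial direction. This allows us to apply the theorem to hyperplane sections of $K$, which saves one dimension.

### C.1 Approximation by Sections

**Lemma 7.** *Let $D\ge3$ and $0<\delta\le1$. For every norm $h$ there are points $a,w_1,\dots,w_N\in K$ such that $N+1\le(C_1/\delta)^{n/2}$ and*
$$h(\xi)\le4\max_i\langle w_i,\xi\rangle_++\delta\langle-a,\xi\rangle_+\qquad\text{for all }\xi,$$
*where $C_1$ is an absolute constant.*

*Proof.* The function $a\mapsto\operatorname{vol}(K\cap(2a-K))$ is supported in $K$ and has integral $2^{-D}\operatorname{vol}(K)^2$. As in Stein (1956), we can therefore choose $a\in K$ so that $S=(K-a)\cap(a-K)$ has volume at least $2^{-D}\operatorname{vol}(K)$. Let $\|\cdot\|$ be the symmetric norm with unit ball $S$. The support function of $S$ satisfies
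$$0\le h_S(\xi)\le h(\xi)+\langle-a,\xi\rangle_+.\tag{8}$$

Put $\eta=\delta/4$, and define
$$K_0=\{w\in K:\|w\|\ge1\},\qquad K_j=\{w\in K:2^{-j}\le\|w\|\le2^{1-j}\}\quad(j\ge1).$$
The sets $K_j$ with $2^{-j}>\eta$ cover $K\setminus2\eta S$. Fix such a $j$, write $r=2^{-j}$, and let $Z_j$ be a maximal subset of $K_j$ that is $r/4$-separated in $\|\cdot\|$. The bodies $z+rS/8$, for $z\in Z_j$, have disjoint interiors. They lie in $(17r/8)S$ if $j\ge1$, and in $K+(K-a)/8$ if $j=0$. Comparing volumes gives $|Z_j|\le18^D$.

For $z\in Z_j$, choose a linear functional $\ell$ of dual norm one with $\ell(z)=\|z\|$. Put $t=\|z\|-r/4\ge3r/4$, and let
$$Q_z=K\cap(z+rS)\cap\{\ell=t\}.$$
Suppose $w\in K$ and $\|w-z\|\le r/4$. Then $t\le\ell(w)\le\|w\|\le t+r/2$. The number $\theta=t/\ell(w)$ therefore lies in $[1/2,1]$, and $\|w-\theta w\|\le r/2$. Since $0\in K$, it follows that $\theta w\in Q_z$.

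The convex set $Q_z$ has dimension at most $D-1$ and diameter at most $2r$. Apply the quoted theorem in its affine hull, about its centroid, with $\epsilon=\eta/(2r)$. This gives a polytope $P_z\subset Q_z$ with at most $C^D(r/\eta)^{n/2}$ vertices such that $Q_z\subset P_z+\eta S$.

Let $w_1,\dots,w_N$ be the vertices of all the $P_z$. Since $n\ge1$ and $D\le3n$,
$$N+1\le1+18^DC^D\eta^{-n/2}\sum_{j\ge0}2^{-jn/2}\le(C_1/\delta)^{n/2}.$$
Every $w\in K$ either lies in $2\eta S$ or has a multiple $\theta w\in P_z+\eta S$ with $\theta\ge1/2$. Hence
$$h(\xi)\le2\max_i\langle w_i,\xi\rangle_++2\eta\,h_S(\xi).$$
Substitute (8) and use $2\eta\le1/2$ to absorb $h(\xi)$ into the left side. ∎

### C.2 The Network

Put $\delta=C_1L^{-2/n}$. Suppose first that $\delta\le1$, which holds whenever $\min(\rho,E)\ge C^D$. Apply Lemma 7, and let $W$ have the rows $w_i/\sqrt{2N}$ together with the row $-a/(\sqrt2\rho)$. Its width is $N+1\le L\le E$.

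We have $\langle w_i,\xi\rangle\le h(\xi)$ and $\langle-a,\xi\rangle\le h(-\xi)\le\rho h(\xi)$, so $g_W\le h$. Lemma 7 and (3) give
$$h\le\big(4\sqrt{2N}+\sqrt2\,\delta\rho\big)g_W\le C\Psi\,g_W .$$

If instead $\delta>1$, then $\Psi\ge\rho/C_1$ by (3), and (1) gives $\Lambda\le C_1\sqrt D\,\Psi$. This completes the proof of Theorem 2. ∎

## Appendix D. Proof of Theorem 3

The lower bound is $\Lambda(2,1,\infty)=\sqrt2$. For the upper bound, we combine duality with the interval covering argument behind the one-dimensional Hardy–Littlewood maximal inequality.

Let $\Gamma=\{h=1\}$, a closed convex curve. The restrictions of the functions $g_W^2$, over all widths, form a convex cone $\mathcal C\subset C(\Gamma)$. Fix $\kappa>2$. It suffices to show that $\mathcal C$ meets the open convex set
$$\mathcal U=\{\phi\in C(\Gamma):1<\phi<\kappa\}.$$

Suppose it does not. By the Hahn–Banach theorem, there is a nonzero signed measure $\nu$ whose integral is nonpositive on $\mathcal C$ and nonnegative on $\mathcal U$. Let $\nu=\alpha-\beta$ be its Jordan decomposition. The infimum of $\int\phi\,d\nu$ over $\mathcal U$ is $\alpha(\Gamma)-\kappa\beta(\Gamma)$. Since $\nu\ne0$, this forces
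$$\alpha(\Gamma)>2\beta(\Gamma).\tag{9}$$

Given $\xi_0\in\Gamma$, choose $w\in K$ with $\langle w,\xi_0\rangle=1$. For $0<t<1$, the set $I_t=\{\xi\in\Gamma:\langle w,\xi\rangle>t\}$ is a proper open arc containing $\xi_0$. Since $\langle w,\cdot\rangle\le1$ on $\Gamma$,
$$\int_0^12t\,\nu(I_t)\,dt=\int\langle w,\xi\rangle_+^2\,d\nu(\xi)\le0 .$$
Thus every point of $\Gamma$ lies in an open arc $I$ with $\alpha(I)\le\beta(I)$.

Take a minimal finite cover of $\Gamma$ by such arcs. Among three arcs through a common point, one is contained in the union of the other two. So no point is covered more than twice, and
$$\alpha(\Gamma)\le\sum_I\alpha(I)\le\sum_I\beta(I)\le2\beta(\Gamma).$$
This contradicts (9). ∎

## Appendix E. Proof of Theorem 5

By (2), the squared norm of a signed layer has a quadratic even part. We first build a convex approximation of $h^2$ with this property, and then approximate it by a finite layer.

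### E.1 Making the Even Part Quadratic

After a linear change of coordinates, the Euclidean unit ball is the ellipsoid of least volume containing $K\cup-K$. In particular, $h(\xi)\le|\xi|$. John's theorem provides unit vectors $v_i\in K\cup-K$ and weights $c_i>0$ with
$$\sum_ic_iv_iv_i^\top=I,\qquad\sum_ic_i=D.$$
Changing signs, we may take $v_i\in K$. The matrix $U$ with rows $\sqrt{c_i}\,v_i$ then satisfies
$$U^\top U=I,\qquad|(U\xi)_+|\le\sqrt D\,h(\xi).$$

The next step combines two Moreau envelopes, as in the proximal average of Bauschke et al. (2008). With $z\le0$ understood coordinatewise, define
$$M(x)=\min_{z\le0}\big(|x-z|^2+h(U^\top z)^2\big),\qquad G(\xi)=M(U\xi)+\big[\,|\xi|^2-M(-U\xi)\,\big].$$
The function $M$ is convex, being a partial minimum of a jointly convex function. The function $|x|^2-M(x)$ is convex, being a maximum of affine functions. Hence $G$ is convex and positively homogeneous of degree two, and
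$$G(\xi)+G(-\xi)=2|\xi|^2 .$$

We now compare $G$ with $h^2$.

- Since $|x_+|^2\le M(x)\le|x|^2$, the bracketed term lies between $0$ and $|(U\xi)_+|^2\le Dh(\xi)^2$.
- For every $z$ we have $h(\xi)\le|U\xi-z|+h(U^\top z)$, so $M(U\xi)\ge h(\xi)^2/2$.
- The choice $z=U\xi-(U\xi)_+$ gives $M(U\xi)\le\big(D+(1+\sqrt D)^2\big)h(\xi)^2\le5Dh(\xi)^2$.

Thus $h^2/2\le G\le6Dh^2$, and the distortion between $\sqrt G$ and $h$ is at most $\sqrt{12D}<4\sqrt D$. It remains to approximate $G$ uniformly on the sphere by strongly convex signed sums.

### E.2 An Integral Representation

Let $p_k(Q)$ be the probability density on $SO(D)$ proportional to $(D+\operatorname{tr}Q)^k$, and put
$$G_k(\xi)=\int G(Q\xi)\,p_k(Q)\,dQ.$$
Each $G_k$ is convex and has even part $|\xi|^2$. The densities concentrate at the identity, so $G_k\to G$ uniformly on the sphere. Since $p_k$ is a polynomial, the rotations of $G_k$ span a finite-dimensional space. On the sphere, $G_k$ is therefore a constant plus finitely many spherical harmonics of odd degree.

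Let $\omega$ be the uniform probability measure on $\mathbb S^{D-1}$, and define
$$T\phi(\xi)=\int\langle w,\xi\rangle_+^2\,\phi(w)\,d\omega(w).$$
By the Funk–Hecke and Rodrigues formulas (Groemer, 1996), $T$ multiplies spherical harmonics of degree $l$ by a nonzero constant times
$$\int_0^1t^2q_l^{(l)}(t)\,dt,\qquad q_l(t)=(1-t^2)^{l+(D-3)/2}.$$
For $l=0,1$, the integrand has constant sign. For odd $l\ge3$, integration by parts evaluates the integral as $-2q_l^{(l-3)}(0)$. This is nonzero by the binomial expansion, because $l-3$ is even. Hence, for each $k$ and each $\epsilon>0$, there is a continuous $\phi$ with
$$T\phi=G_k+\epsilon|\xi|^2,\qquad\text{and so}\qquad\nabla^2T\phi\succeq2\epsilon I\quad\text{away from zero}.$$

### E.3 Discretization

Partition the sphere into finitely many cells $\Omega_i$ of diameter at most $\eta$. Choose $z_i\in\Omega_i$, and put
$$\tilde G(\xi)=\sum_im_i\langle z_i,\xi\rangle_+^2,\qquad m_i=\int_{\Omega_i}\phi\,d\omega .$$
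Away from the hyperplanes $z_i^\perp$,
$$\nabla^2\tilde G(\xi)=2\sum_{\langle z_i,\xi\rangle>0}m_iz_iz_i^\top,\qquad\nabla^2T\phi(\xi)=2\int_{\langle w,\xi\rangle>0}ww^\top\phi(w)\,d\omega(w).$$
The cells on which $\langle w,\xi\rangle$ does not have constant sign lie in a band of measure $O(\eta)$. The two Hessians therefore differ by $O(\eta)$ uniformly in $\xi$, with a constant depending on $D$ and $\phi$.

For small $\eta$, the function $\tilde G$ is thus $C^1$ and piecewise quadratic with Hessian at least $\epsilon I$, so it is strongly convex. Also, $\tilde G\to T\phi$ uniformly on the sphere as $\eta\to0$. The rows $\sqrt{|m_i|}\,z_i$, with the signs of the $m_i$, realize $\tilde G$ as a Finslerian signed layer. Choosing $k$ large, then $\epsilon$ small, and then $\eta$ small makes its distortion from $h$ at most $4\sqrt D$. ∎
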